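# Computing tight bounds on expected utilities: which influence diagrams allow it?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the cost of evaluating influence diagrams. An optimal decision may depend on everything seen and done before it, so evaluation can be infeasible even when probabilistic inference in the same model is easy.

Nilsson and Höhle (2001) enclose the maximum expected utility between two bounds. They obtain lower bounds by removing informational arcs, and upper bounds by inserting arcs from minimum separating sets. In some of their examples the bounds nearly meet, while in another a gap remains. This raises a question about all algorithms: for which graphs can the gap be made arbitrarily small in polynomial time?

Several partial answers are known. Exact evaluation is efficient when the diagram has a small junction tree after non-requisite arcs are removed (Nilsson and Lauritzen 2000). Mauá *et al.* (2012) give an approximation scheme for diagrams with bounded treewidth and boundedly many states per variable. Their treewidth counts informational arcs, so each decision can see only boundedly many variables. Sampling handles many observations, at a cost exponential in the number of decisions (Kearns *et al.* 2002). Graphical classifications exist for constraint satisfaction (Grohe *et al.* 2001) and its quantified and counting versions (Chen and Dalmau 2012; Chen and Mengel 2015; Arenas *et al.* 2021b). We know of none for influence diagrams.

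We make two contributions, both for diagrams with no forgetting and one value node. Their negative parts rest on a standard complexity hypothesis. The first is that the junction tree algorithm cannot be surpassed for exact evaluation: it is polynomial on every class of graphs on which any algorithm is.

The second and main contribution answers the question about bounds, for diagrams of bounded treewidth whose observations are made as early as causality permits. Informational arcs are not counted in the treewidth. The gap can be closed in randomized polynomial time if and only if the requisite parents of each decision come from boundedly many *stages*. The numbers of parents, decisions and states may all be unbounded. The bounds have small relative error, and the approximation scheme of Arenas *et al.* (2021a) for counting the words accepted by a nondeterministic automaton is a special case with three stages.

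## 2 Influence diagrams

### 2.1 Notation and terminology

An *influence diagram* $\mathcal L$ is a directed acyclic graph with chance nodes, decision nodes $d_1,\dots,d_k$, and one value node $u$, which has no children. The *family* of a node $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Arcs into decisions are *informational*. We assume no forgetting, that is, $\mathrm{fa}(d_j)\subseteq\mathrm{pa}(d_{j+1})$.

Let $I_j$ be the set of chance nodes first observed by $d_{j+1}$, with $I_k=\emptyset$. The *stages* are $B_0=I_0$ and $B_j=\{d_j\}\cup I_j$ for $j\ge1$. All other nodes, including $u$, are *hidden*.

An *instance* supplies finite state spaces, a conditional probability table $p_c$ for each chance node $c$, and a utility table $U\ge0$ on $\mathrm{pa}(u)$. All entries are rational. The maximum expected utility is

$$
\mathrm{EU}=\sum_{I_0}\max_{d_1}\sum_{I_1}\cdots\max_{d_k}\sum_{\text{hidden}}U\prod_c p_c. \tag{1}
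$$

Let $G$ be the undirected graph in which two nodes are adjacent if they lie in the family of the same chance or value node. The *treewidth* of $\mathcal L$ means the treewidth of $G$.

**Definition 1** A diagram is *prompt* if, for $j\ge1$, every node of $I_j$ is a descendant of $d_j$.

So in a prompt diagram no observation could have been made earlier. The usual diagrams of Markov decision processes and POMDPs are prompt.

### 2.2 Requisite information

A parent $v$ of a decision $d$ is *non-requisite* if $u$ is not a descendant of $d$, or if $\mathrm{fa}(d)\setminus\{v\}$ d-separates $v$ from $u$. We use two facts from Nilsson and Lauritzen (2000) and Lauritzen and Nilsson (2001).

Removing non-requisite arcs one at a time always ends in the same *minimal reduction* $\mathcal L_{\min}$, which has the same EU. Moreover, Single Policy Updating computes EU exactly on a junction tree for the moral graph of $\mathcal L_{\min}$. It takes polynomial time when that graph has bounded treewidth.

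Nodes with no directed path to $u$ in $\mathcal L_{\min}$ can be deleted, repeatedly if necessary, without affecting EU or promptness. **We assume throughout that no such nodes remain.**

For $1\le j\le k$, let $K_j$ be the component of $u$ in $G-\mathrm{fa}(d_j)$. Let $K_0$ consist of all nodes, and put $K_{k+1}=\{u\}$. Write $F_j$ for the set of neighbours of $K_j$ outside $K_j$. The sets $K_j$ decrease, so

$$
F_i\subseteq K_j\cup F_j\qquad(i\ge j). \tag{2}
$$

The following lemma is proved in Appendix A.

**Lemma 1** *The graph $G$ is connected. For $1\le j\le k$, the family of $d_j$ in $\mathcal L_{\min}$ is $F_j$, and every descendant of $d_j$ in $\mathcal L$ belongs to $K_j$.*

### 2.3 Breadth and depth

**Definition 2** The *breadth* of $\mathcal L$ is the largest size of a set $F_j$, $1\le j\le k$. The *depth* is the largest number of stages that one such set meets.

The stages need not be recent or consecutive.

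**Example 1 (The Maze)** In the Maze problem of Nilsson and Höhle (2001), a robot with hidden position reads sensors, moves $k$ times, and is paid according to its final position. The treewidth is bounded. The whole past is requisite, so the depth is $k+1$.

**Example 2 (Forecasts)** Let an observed state $s_{t+1}$ have parents $s_t$, $d_t$ and an external input $o_t$. The utility depends on the final state. Reveal all inputs before $d_1$. Then $F_j=\{s_j,d_j,o_j,\dots,o_k\}$, so the breadth is $k+2$ while the depth is at most 3.

If the inputs are uniform letters and $d_t$ selects a transition of a nondeterministic automaton, then EU is the fraction of words of length $k$ that the automaton accepts.

**Example 3 (Rolling forecasts)** Divide the horizon in Example 2 into long periods. The first decision of each period starts a Markov chain that generates all inputs of the next period, and these are announced at once. The diagram is prompt, has bounded treewidth, and has depth at most 4. A new forecast always arrives before the old one is used up.

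## 3 Bounds for classes of diagrams

A *class* is a recursively enumerable set of diagrams whose chance and value nodes have boundedly many parents. An algorithm for the class must handle every instance on every diagram in it. The state spaces are part of the input.

The negative results use the randomized form of the hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$:

> **(H)** No bounded-error randomized algorithm decides whether an $n$-vertex graph has a clique of size $p$ in time $f(p)n^{O(1)}$, with $f$ computable.

### 3.1 Exact evaluation

**Theorem 1** *If treewidth and breadth are bounded on a class, then Single Policy Updating on $\mathcal L_{\min}$ computes EU in polynomial time. Otherwise, under* (H), *no algorithm does.*

### 3.2 Tight bounds

**Definition 3** A class *has tight bounds* if a randomized algorithm, given an instance and $\varepsilon,\eta\in(0,1/2)$, returns numbers $\underline E\le\overline E\le(1+\varepsilon)\underline E$ that enclose EU with probability at least $1-\eta$. Its time must be polynomial in the instance size, $1/\varepsilon$ and $\log(1/\eta)$.

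**Theorem 2** *Let $\mathcal C$ be a class of prompt diagrams.*

1. *If treewidth and depth are bounded, then $\mathcal C$ has tight bounds. Furthermore, a randomized strategy with expected utility at least $(1-\varepsilon)\mathrm{EU}$ can be executed in time polynomial in the instance size and $1/\varepsilon$.*
2. *If depth is unbounded, then under* (H) *the class does not have tight bounds. Even additive error $\varepsilon$, for utilities in $[0,1]$, cannot be achieved in such time.*
3. *If treewidth is unbounded, and every chance node has a directed path to $u$ without informational arcs, then under* (H) *the class does not have tight bounds.*

Part 1 is proved in Section 4. Theorem 1 and the other parts are proved in Section 5.

## 4 Bounds for diagrams of bounded depth

The algorithm replaces each sum over a stage by a weighted sample. Two difficulties arise. Rare observations may carry most of the expected utility, and nested sampling normally produces exponentially many histories. Section 4.3 deals with the first difficulty and Section 4.4 with the second.

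### 4.1 Layered expressions

A *layered expression* is a product of non-negative tables, whose variables are partitioned into non-empty *layers* $L_1,\dots,L_\ell$. A layer is either summed out, or is a single variable that is maximized out. The *value* is obtained by eliminating $L_\ell,\dots,L_1$ in this order.

Variables are adjacent if they occur in a common table. Put

$$
\Lambda_j=\{i<j: L_i\text{ has a neighbour in }L_{\ge j}\}.
$$

Note that $\Lambda_{j+1}\subseteq\Lambda_j\cup\{j\}$.

**Theorem 3** *Fix $w$ and $\lambda$, and consider layered expressions such that:*

* (A) *the graph has treewidth at most $w$;*
* (B) *$|\Lambda_j|\le\lambda$ for every $j$;*
* (C) *connected sets $C_j\supseteq L_j$ are given for $j\ge2$, and no variable lies in more than $\lambda$ of them.*

*The value can be estimated within a factor $e^{\pm\varepsilon}$, with probability at least $1-\eta$, in time polynomial in the size, $1/\varepsilon$ and $\log(1/\eta)$.*

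We first deduce the result for influence diagrams.

**Proof (Theorem 2, part 1):** Let $h$ bound the depth, and regard $u$ as a variable with one state. Assign each component of the hidden part of $G$ to the last stage adjacent to it. Let $I'_j$ consist of $I_j$ and the components assigned to stage $j$.

Tables meeting such a component involve neither later stages nor other hidden components. They can therefore be taken outside all later operators. Hence (1) is the value of the expression with layers $I'_0,\{d_1\},I'_1,\dots,\{d_k\},I'_k$, empty layers being omitted.

For $j\ge1$, we claim that $I'_j$ and all later layers lie in $K_j$. Their non-hidden nodes descend from $d_j$, so Lemma 1 applies to these. Each of their hidden components is adjacent to such a node, or meets the family of a chance or value child of $d_j$. In both cases it lies in $K_j$.

A neighbour of these layers in an earlier layer is not hidden, and so belongs to $F_j$. As $F_j$ meets at most $2h$ layers, (B) holds with $\lambda=2h+1$.

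For (C), enlarge $I'_j$ to the union of $B_j$ and all hidden components adjacent to $B_j$. By promptness, each node of $I_j$ is reached from $d_j$ by a directed path through $I_j$ and hidden nodes. The enlarged set is thus connected. A component assigned to stage $j\ge1$ has its neighbours in $F_j\cup I_j$, so it belongs to at most $h$ enlarged sets. Decision layers need no enlargement. Theorem 3 now gives tight bounds.

To choose $d_j$, multiply (1) by indicators of the history and of a candidate decision. This leaves the graph unchanged. Estimate the value of every candidate, with accuracy and total failure probability $\varepsilon/(3k)$, and take the best. In expectation, each decision retains at least a fraction $1-\varepsilon/k$ of the optimal conditional utility. The strategy therefore attains $(1-\varepsilon)\mathrm{EU}$. •

### 4.2 Regions

Fix a tree decomposition $\mathcal T$ of maximum degree 3, whose bags have at most $w+1$ variables. For fixed $w$ it can be found in linear time (Bodlaender 1996). Let $n$ bound the numbers of variables and bags, and let $q$ bound the number of states of a variable. In this section, "bounded" means bounded in terms of $w$ and $\lambda$.

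A *region* is a single bag, or a subtree joined to the rest of $\mathcal T$ by at most two edges. There are $O(n^2)$ regions. The *interior* $P^\circ$ of a region $P$ consists of the variables occurring only in bags of $P$. Its other variables form the *boundary* $\partial P$, which has at most $D=q^{2(w+1)}$ configurations.

Let $\phi_j^P$ be the product of the tables containing a variable of $P^\circ\cap L_{\ge j}$. Define

* $\Phi_j^P$ by eliminating $P^\circ\cap L_{>j}$ from $\phi_j^P$;
* $H_j^P$ by also eliminating $P^\circ\cap L_j$.

Then $H_j^P(z,x)$ depends only on a configuration $z$ of $\partial P$ and a configuration $x$ of

$$
X_j^P=P^\circ\cap\bigcup_{i\in\Lambda_j}L_i.
$$

We have $H_{\ell+1}^P=1$, and the value we seek is $H_1^{\mathcal T}$. Furthermore,

$$
\Phi_j^P=\psi_j^P H_{j+1}^P, \tag{3}
$$

where $\psi_j^P$ is the product of the tables in $\phi_j^P$ but not in $\phi_{j+1}^P$.

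The next lemma says that, up to a factor $D$, the surroundings of a region act on it linearly.

**Lemma 2** *Let $Q\subseteq P$ be regions, and fix all variables outside $P^\circ\cap L_{\ge j}$. Write configurations of $P^\circ\cap L_j$ as $(y,y')$, where $y$ is the part in $Q^\circ$. For any weights $\rho\ge0$, put $\Psi(y)=\sum_{y'}\rho(y')\Phi_j^P(y,y')$. Then there are numbers $c_z\ge0$, indexed by configurations of $\partial Q$, such that for all $y$,*

$$
\max_z c_z\Phi_j^Q(z,y)\le\Psi(y)\le\sum_z c_z\Phi_j^Q(z,y).
$$

**Proof:** Write $\phi_j^P=\phi_j^Q\chi$, where $\chi$ involves no variable of $Q^\circ\cap L_{\ge j}$. Let $1_z$ indicate that $\partial Q$ has configuration $z$. Then

$$
\phi_j^P=\sum_z\phi_j^Q(z,\cdot)\,(\chi1_z).
$$

The two factors in each term have disjoint sets of free variables. Eliminating $P^\circ\cap L_{>j}$ from that term therefore gives $\Phi_j^Q(z,y)c_z(y')$ for some $c_z(y')\ge0$.

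Any succession of sums and maxima is monotone and subadditive. So $\Phi_j^P$ lies between the largest of these products and their sum. Take $c_z=\sum_{y'}\rho(y')c_z(y')$. •

### 4.3 Thinning a weighted list

A *list* $\nu$ is a finite sequence of configurations with positive weights. We write $\nu(g)$ for the weighted sum of a function $g$. Given non-negative functions $\hat g_z$, at most $D$ in number, put

$$
\sigma(y)=\sum_{z:\,\nu(\hat g_z)>0}\frac{\hat g_z(y)}{\nu(\hat g_z)}.
$$

To *thin* $\nu$, draw $N$ entries independently, with probability proportional to weight times $\sigma$. Give a drawn entry $y$ the new weight $\nu(\sigma)/(N\sigma(y))$. If $\nu(\sigma)=0$, return the empty list.

This is sensitivity sampling in the sense of Langberg and Schulman (2010), an idea that goes back to Karp *et al.* (1989). It does not require the coefficients $c_z$ to be known.

**Lemma 3** *Suppose $g_z/2\le\hat g_z\le2g_z$ and $\max_z c_zg_z\le\Psi\le\sum_z c_zg_z$, with $c_z\ge0$. For $0<\delta\le1$, thinning changes $\nu(\Psi)$ by a factor within $e^{\pm\delta}$, except with probability at most $2\exp(-N\delta^2/(32D^2))$.*

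**Proof:** The case $\nu(\Psi)=0$ is trivial. Since $c_z\nu(g_z)\le\nu(\Psi)$, every entry satisfies

$$
\Psi(y)\le\nu(\Psi)\sum_{z:\,\nu(g_z)>0}\frac{g_z(y)}{\nu(g_z)}\le4\nu(\Psi)\sigma(y).
$$

Also $\nu(\sigma)\le D$. The new sum is thus an average of $N$ independent variables with mean $\nu(\Psi)$ and values in $[0,4D\nu(\Psi)]$. Apply Hoeffding's inequality with deviation $\delta\nu(\Psi)/2$. •

### 4.4 Separating sets

Before sampling layer $j$, we cut $\mathcal T$ at a set $E_j$ of edges and treat the pieces separately. A sample for one piece can then be reused for all histories that agree inside it. Reuse of samples in dynamic programming is familiar from Rust (1997). Here it must be arranged piece by piece.

**Definition 4** A variable $v\in L_j$ *leans on* $v'\in L_i$ if $i\in\Lambda_j$ and all bags containing $v$ or $v'$ lie in one component of $\mathcal T-E_j$.

The following lemma is proved in Appendix B.

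**Lemma 4** *In polynomial time one can find sets $E_j$ of bounded size such that, for a bounded $M$, there is no sequence of $M$ variables each of which leans on its predecessor.*

We need two ways to partition a region into regions.

The *standard split* of a region with several bags detaches a bag incident to an edge leaving the region, or any bag if there is no such edge. The parts are this bag and the remaining components. There are at most four, and all are regions.

For the *$j$-split* of $P$, mark the bags of $P$ incident to an edge of $E_j$ or to an edge leaving $P$. Also mark the branching points of the subtree they span. The parts are the marked bags and the remaining components. A component with three leaving edges would contain a branching point, so all parts are regions. Their number is bounded, and none contains an edge of $E_j$.

Suppose each part $Q$ of a split of $P$ has a list of configurations of $Q^\circ\cap L_j$. The other variables of $P^\circ\cap L_j$ lie on boundaries of parts, so their number is bounded. The *product list* combines one entry from each list with any configuration of these other variables. Weights are multiplied.

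### 4.5 The procedures

Both procedures store their results, and a repeated call returns the stored result. Arguments are restricted to the appropriate variables. We write $\hat\Phi_j^P$ for (3) with $H_{j+1}^P$ replaced by the result of Procedure 2.

> **Input:** A sum layer $j$, a region $Q$, and a configuration $x$ of $X_j^Q$.
>
> **Output:** A list of configurations of $Q^\circ\cap L_j$.
>
> 1. If $Q$ is a single bag, return all configurations with weight 1.
> 2. Apply Procedure 1 to the parts of the standard split, and form the product list $\nu$.
> 3. Compute $\hat g_z(y)=\hat\Phi_j^Q(z,x,y)$ for every entry $y$ and every configuration $z$ of $\partial Q$.
> 4. Thin $\nu$ and return the result.

**Procedure 1** *Sampling a layer inside a region.*

> **Input:** An index $j$, a region $P$, and configurations $z$ of $\partial P$ and $x$ of $X_j^P$.
>
> **Output:** An estimate of $H_j^P(z,x)$.
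>
> 1. If $j=\ell+1$, return 1.
> 2. If $L_j$ is maximized, return $\max_y\hat\Phi_j^P(z,x,y)$ over all configurations $y$ of $P^\circ\cap L_j$.
> 3. Otherwise apply Procedure 1 to the parts of the $j$-split, form the product list $\nu$, and return $\nu(\hat\Phi_j^P(z,x,\cdot))$.

**Procedure 2** *Evaluating a region.*

**Proof (Theorem 3):** Assume $\varepsilon\le1/2$, put $\delta=\varepsilon/n^2$, and run Procedure 2 with $j=1$ and $P=\mathcal T$. For the analysis, give every possible call its own independent random bits in advance.

*Accuracy.* We show by backward induction that, with high probability, all possible calls to Procedure 2 at layer $j$ are correct within a factor $\exp(\pm(\ell+1-j)n\delta)$. Maximized layers add no error.

Consider a call at a sum layer $j$. Condition on the random bits of later layers, and assume their estimates are correct. Each $\hat\Phi_j^Q$ is then within a factor 2 of $\Phi_j^Q$.

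The call involves at most $n$ thinnings, since each standard split detaches a different bag. Perform them in order, with parts before the region they compose. At any moment, weight the configurations of $P^\circ\cap L_j$ by the product of the lists of the maximal completed regions, with unit weights on all other variables.

Initially, the weighted sum of $\Phi_j^P$ is $H_j^P(z,x)$. When the list $\nu$ of a region $Q$ is about to be thinned, that sum is $\nu(\Psi)$ with $\Psi$ as in Lemma 2. By Lemma 3 the thinning changes it by a factor within $e^{\pm\delta}$, except with the stated probability. At the end the weights are those used in step 3. This proves the induction step.

There are $O(n^4q^n)$ pairs consisting of a possible call and one of its thinnings. Hence

$$
N=O\bigl(D^2\delta^{-2}(n\log(2qn)+\log(1/\eta))\bigr)
$$

makes the total failure probability at most $\eta$.

*Running time.* Fix the random bits. Each call to Procedure 2 does polynomial work apart from its calls at the next layer. It suffices to count the distinct calls that are reached.

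A call at layer $j$ is reached through calls at layers $1,\dots,j-1$, with regions $P_1\supseteq P_2\supseteq\cdots\supseteq P_j$. The step from layer $i$ to layer $i+1$ selects a configuration $y_i$ of $P_{i+1}^\circ\cap L_i$. The final argument $x$ consists of restrictions of the $y_i$ with $i\in\Lambda_j$.

Give each step a *label*, which includes $P_{i+1}$. For a maximized layer, it also includes $y_i$. For a sum layer, $y_i$ is an entry of a product list. The label then records the split, the position used in each part's list, and the values of the remaining variables. There are polynomially many labels.

Consider a value $y_i(v)$ that the label does not record. It is read from a specified position in the list of a specified region $Q$, with $v\in Q^\circ$. This region lies within a part of an $i$-split, so it contains no edge of $E_i$. Its list is determined by the values on $X_i^Q$, and $v$ leans on every variable of that set.

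Thus $y_i(v)$ is determined by the label at $i$ and by the values of variables on which $v$ leans. By Lemma 4 this recursion ends within $M$ steps. Each step passes from a layer $i$ to $\Lambda_i$. Consequently $x$ is determined by $P_j$ and the labels at a fixed set of at most $\lambda+\dots+\lambda^M$ layers. The number of calls is polynomial.

All arithmetic is on non-negative numbers and uses no subtraction. Floating point arithmetic with polynomially many digits therefore suffices, after halving $\varepsilon$ and $\eta$. •

## 5 Limits to evaluation

### 5.1 Utilities on requisite parents

A requisite parent may affect $u$ only indirectly, for instance by helping a later decision to interpret a sensor. We show that, for the purpose of reductions, the utility can nevertheless be attached directly to $F_j$.

A *model* is an instance without its utility table. An *$m$-term function* on a set $F$ of nodes has the form

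$$
g(x_F)=\sum_{\tau=1}^m\prod_{v\in F}f_{\tau v}(x_v),\qquad 0\le f_{\tau v}\le1.
$$

Let $\mathrm{OPT}(g)$ be its largest expectation over all strategies. Also put

$$
Z_j=K_j\setminus(K_{j+1}\cup F_{j+1}),\qquad 0\le j\le k.
$$

The next two lemmas are proved in Appendix C.

**Lemma 5** *Given a model and an $m$-term function $g$ on $F_j$, where $1\le j\le k+1$, one can construct an instance on the same diagram with $U\in[0,1]$ and*

$$
\mathrm{EU}=\alpha+\beta\,\mathrm{OPT}(g).
$$

*The rationals $\alpha$ and $\beta>0$ are computable from $(\mathcal L,j,m)$. The time is a computable function of $(\mathcal L,m)$ times a polynomial in the size of the data, of degree depending only on the class.*

**Lemma 6** *Given a binary constraint satisfaction problem with constraint graph $G[Z_j]$, one can likewise construct an instance with $\mathrm{EU}=\alpha+\beta\theta$. Here $\theta$ is the fraction of satisfying assignments, and $\alpha$ and $\beta>0$ are computable from $(\mathcal L,j)$.*

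### 5.2 The reductions

We use two known results. The clique problem remains W[1]-hard when the vertices have $p$ colours and the clique must use every colour (Fellows *et al.* 2009). Binary constraint satisfaction, parameterized by the number of variables, is W[1]-hard on every recursively enumerable class of constraint graphs of unbounded treewidth (Grohe *et al.* 2001; Grohe 2007).

Consider a coloured graph with $n$ vertices and $p\ge3$, having an edge between every two colour classes. Number the vertices by distinct multiples of $1/n$ in $[0,1]$. Introduce $r=\binom p2$ variables $x_{ab}$, each ranging over the edges between colours $a$ and $b$.

For each colour $a$ and pair $\{b,c\}$ of other colours, let $s$ and $s'$ be the numbers of the endpoints of colour $a$ of $x_{ab}$ and $x_{ac}$. Let $g_0$ be the sum, over these $t=p\binom{p-1}{2}$ choices, of

$$
2-(s-s')^2=ss'+ss'+(1-s^2)+(1-s'^2).
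$$

This quadratic equality test is a standard device for probabilistic automata. The function $g_0$ has $4t$ terms. It equals $2t$ if the chosen edges form a clique, and otherwise is at most $2t-1/n^2$.

**Proof (Theorem 2, parts 2 and 3):** Suppose depth is unbounded. Enumerate the class until some $F_j$ meets $r$ stages other than $B_0$. The time taken depends only on $p$.

Choose a node of $F_j$ in each of these stages $B_i$. By promptness there is a directed path, possibly of length zero, from $d_i$ to that node. The latest decision among the ancestors of any node on this path, itself included, is $d_i$. The paths are therefore disjoint.

Let each of the $r$ decisions choose one variable $x_{ab}$, and let its path copy the choice. Give all other nodes one state. Then $\mathrm{OPT}(g_0)=\max g_0$. By Lemma 5, an estimate of EU within $\beta/(3n^2)$ decides whether there is a clique. This contradicts (H).

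For part 3, take a constraint satisfaction problem on $G-u$. Decisions choose their own values. A chance node draws a uniform value, but enters a failure state if a parent has failed or a constraint within its family is violated. The utility is 1 if no parent of $u$ has failed and the constraints among these parents hold, and is 0 otherwise. Every failure reaches $u$, so $\mathrm{EU}>0$ exactly when the problem is satisfiable. Tight bounds would decide this. •

**Proof (Theorem 1):** By Lemma 1, the moral graph of $\mathcal L_{\min}$ is $G$ with each $F_j$ made complete. Take a tree decomposition of each $G[Z_j]$ and add $F_j\cup F_{j+1}$ to all its bags. Join consecutive trees, and finish with the bag $\mathrm{fa}(u)$. By (2), this is a tree decomposition of that moral graph. The positive statement follows.

The construction also shows that, if breadth is bounded and treewidth is not, then the graphs $G[Z_j]$ have unbounded treewidth. Lemma 6 settles this case.

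If breadth is unbounded, find $j$ such that $F_j\setminus\{d_j\}$ contains $r$ decisions or $r$ chance nodes. In the first case let the decisions choose the $x_{ab}$, as above. In the second let the chance nodes draw them independently and uniformly. Let $d_j$ be binary, put $\gamma=2t-1/(2n^2)$, and take

$$
g=1_{\{d_j=0\}}\gamma+1_{\{d_j=1\}}g_0.
$$

This is a $6t$-term function. Its optimum is the expectation of $\max(\gamma,g_0)$, which exceeds $\gamma$ exactly when there is a clique. Apply Lemma 5. •

**Example 4 (Promptness is needed)** Let every decision start its own line of chance nodes, with one new observed node at each subsequent stage. After the last decision, a hidden chain collects the ends of the lines and leads to $u$. Treewidth and depth are both 2, but the diagram is not prompt. Since $F_k$ can hold copies of all decisions, the reduction above applies.

## 6 Conclusion

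For classes of prompt diagrams of bounded treewidth, and under (H), there are exactly three possibilities.

| Requisite parents of each decision | Exact value in polynomial time | Tight bounds |
|---|---|---|
| Boundedly many | Yes | Yes |
| Unboundedly many, from boundedly many stages | No | Yes |
| From unboundedly many stages | No | No |

The forecast examples belong to the second row, and the graphs of the Maze to the third. The result also bears on the choice of arcs to insert for an upper bound. Nilsson and Höhle (2001) keep the number of requisite parents small. If the enlarged diagram is prompt and has bounded treewidth, it is enough to keep the number of their stages small.

### 6.1 Future work

The exponent in Theorem 3 grows rapidly with treewidth and depth, and we make no claim of practical efficiency. Four questions remain outside the classification:

* approximation for diagrams that are not prompt;
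* diagrams with several value nodes;
* approximation for classes of bounded depth and unbounded treewidth in which some nodes matter only as information;
* classes with a fixed number of states per variable. The boundary differs here, since a POMDP with few states can be approximated by discretizing beliefs.

## Appendix A

We use the criterion of Lauritzen *et al.* (1990): a set d-separates two others if and only if it separates them in the moral graph of the smallest ancestral set containing all three.

**Proof (Lemma 1):** Every reduction of $\mathcal L$ contains $\mathcal L_{\min}$, so all its nodes have directed paths to $u$. Requisiteness can therefore be read from its whole moral graph.

Visit the decisions in reverse order. Suppose the family of $d_i$ has been reduced to $F_i$ for all $i>j$. The moral graph is then $G$ together with edges inside $\mathrm{fa}(d_j)$ and inside these sets $F_i$. By (2), the connected set $K_j$ still has neighbourhood $F_j$. Hence a parent of $d_j$ is requisite exactly when it belongs to $F_j$. This remains true as arcs into $d_j$ from outside $F_j$, or arcs into earlier decisions, are removed.

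A directed path from $d_j$ to $u$ enters $K_j$ through $F_j$, and contains no other node of $\mathrm{fa}(d_j)$. Thus $d_j\in F_j$. At the end all remaining arcs are requisite, so we have obtained $\mathcal L_{\min}$.

For a descendant of $d_j$, a directed path to $u$ in $\mathcal L_{\min}$ avoids $\mathrm{fa}(d_j)\supseteq F_j$. It therefore lies in $K_j$. Finally, the ends of an informational arc into $d_j$ in $\mathcal L_{\min}$ are joined in $G$ through $K_j$. So $G$ is connected. •

## Appendix B

**Proof (Lemma 4):** A *chain* is a sequence $i_1<\dots<i_s$ with $i_a\in\Lambda_{i_{a+1}}$ for all $a<s$. Put $m=\lambda(w+1)+1$. We select certain chains of length $m$ and cut one tree edge for each.

*Ranks.* Let $J_i=\{i\}\cup\{j:i\in\Lambda_j\}$. This is an integer interval with left endpoint $i$. By (B), each integer lies in at most $\lambda+1$ of these intervals.

Choose a subfamily of minimum cardinality with the same union, which can be done greedily. Give its indices rank 1, remove them, and repeat with ranks $2,3,\dots$. Every round lowers the maximum overlap, so at most $\lambda+1$ ranks occur.

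An interval of rank at least $a$ contains at most three indices of rank $a$. Indeed, suppose it contains $i_1<i_2<i_3<i_4$ of that rank. Minimality forces $J_{i_1}$ to end before $i_3$, and $J_{i_2}$ to end before $i_4$. The given interval could then replace both, contradicting minimum cardinality.

*Selected chains.* Select every chain of length $m$ that avoids layer 1 and whose last member has the smallest rank in the chain, ties being allowed.

Suppose a selected chain contains $i$ and ends in an index $t$ of rank $a$. Then $[i,t]$ is covered by at most $m$ intervals of rank at least $a$. So $t$ is among the first $3m$ indices of rank $a$ from $i$ onwards. At most $\lambda^{m-1}$ chains of length $m$ end in $t$. Thus $i$ lies in at most $3m(\lambda+1)\lambda^{m-1}$ selected chains.

Every chain of length $M=(\lambda+1)m+1$ has $m$ consecutive members forming a selected chain. To see this, discard its first member and start from its last. If the $m$ members ending at the current position are not selected, move back at most $m-1$ positions to a member of smaller rank. This happens at most $\lambda$ times, so there is always room for $m$ members.

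*The cuts.* Consider a selected chain. For each member $i$, the bags meeting $C_i$ form a subtree of $\mathcal T$. By (C), a bag meets at most $\lambda(w+1)<m$ of these sets. Pairwise intersecting subtrees of a tree have a common node, so two of these subtrees are disjoint.

Choose a tree edge separating the two, and put it in $E_i$ for every member $i$ of the chain. The resulting sets $E_i$ have bounded size.

Suppose now that $M$ variables each lean on their predecessor. Their layers form a chain containing a selected chain. By Definition 4, all bags containing the corresponding $m$ variables lie on one side of its chosen edge. But two of these variables belong to sets $C_i$ whose bags lie on opposite sides. This is a contradiction. •

## Appendix C

Parity constructions along active trails are used by van Merwijk *et al.* (2022) to show that an observation can have positive value. We use a network of parities to transfer a whole utility function.

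Fix $0\le j\le k$. Let $W$ be the set of chance nodes in $K_j\setminus K_{j+1}$. Let $S$ be the set of chance nodes in $F_j$ that have a parent in $W$. We first note the following.

> $(*)$ Let $c$ be a chance or value node whose family meets $K_j$ and contains a node outside $K_{j+1}\cup F_{j+1}$. Then $c\in W\cup S$ and $\mathrm{fa}(c)\cap K_j\subseteq W$.

Indeed, the family is a clique of $G$, so it avoids $K_{j+1}$. It contains no decision $d_i$ with $i>j$, since Lemma 1 would then put $c$ in $K_{j+1}$. Its members in $K_j$ thus lie in $W$, and $c$ is one of them or a child of one. This proves $(*)$.

Call each arc from $W$ to $W\cup S$ a *wire*. Add a wire from each node of $W\cap F_{j+1}$ to an auxiliary *terminal*. We need three properties.

1. *Every node of $W$ has an outgoing wire.* A node of $W\setminus F_{j+1}$ has a child in $\mathcal L_{\min}$. By Lemma 1 and (2), the child is not a decision, so $(*)$ applies.
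2. *The wires, without their directions, connect $W\cup S$ to the terminal.* From a node of $W$, follow a path in $K_j$ towards $u$ until it first meets $F_{j+1}$. Apply $(*)$ to each edge traversed.
3. *Each $v\in F_j\setminus F_{j+1}$ lies in the family of some $c(v)\in W\cup S$.* Apply $(*)$ to an edge from $v$ to $K_j$.

**Proof (Lemma 5):** For $j=k+1$ we have $F_j=\mathrm{pa}(u)$, and we take $U=g/m$. For $j\le k$, we extend the model and construct a function $g'$ on $F_{j+1}$ with

$$
\mathrm{OPT}(g')=\tfrac12\bigl(m+\mathrm{OPT}(g)\bigr). \tag{4}
$$

The lemma then follows by backward induction.

The old components of the states keep their distributions. For each $\tau$, independently, add the following bits. All sums of bits are modulo 2.

The decision $d_j$ also chooses a *guess* bit. Each node of $W$ stores one bit for each outgoing wire, and each node of $S$ stores one *display* bit. These are the node's *outputs*. By property 1, every node of $W\cup S$ has at least one.

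For $v\in F_j\setminus F_{j+1}$, the node $c(v)$ generates a noise bit $\xi_{\tau v}$, without storing it. Given the old states, the noise bits are independent and satisfy

$$
\mathrm E(-1)^{\xi_{\tau v}}=f_{\tau v}(x_v).
$$

Each node chooses its outputs uniformly, subject to their sum being the sum of its incoming wire bits and its noise bits. If $d_j\notin F_{j+1}$, the node $c(d_j)$ also adds the guess. These rules use only the node's own family.

Let $\pi_\tau$ be the sum of the bits on wires to the terminal, plus the guess if $d_j\in F_{j+1}$. It is a function of the states of $F_{j+1}$. Adding the equations of all nodes gives

$$
\pi_\tau=\text{guess}+\text{sum of displays}+\sum_v\xi_{\tau v}. \tag{5}
$$

Put $R_\tau=\prod_{v\in F_j\cap F_{j+1}}f_{\tau v}(x_v)$, and define

$$
g'=\sum_\tau\tfrac12\bigl(1+(-1)^{\pi_\tau}R_\tau\bigr)
=\sum_\tau\Bigl(1_{\{\pi_\tau=0\}}R_\tau+\tfrac12(1-R_\tau)\Bigr).
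$$

Expand the indicators into products, and use $1-\prod_i f_i=\sum_i(1-f_i)\prod_{l<i}f_l$. This writes $g'$ as an $m'$-term function, with $m'$ depending only on $(\mathcal L,j,m)$. The number of added bits is bounded in the same way.

It remains to prove (4). Fix the decisions, the old states and the noise bits. The outputs are uniformly distributed over the solutions of the node equations. By property 2, every non-empty subset of $W\cup S$ has a wire with exactly one end in it. The equations are therefore linearly independent as equations in the wire bits alone. Every configuration of displays thus occurs in equally many solutions.

So the displays are fair coins, independent of the old states and the noise. They are the only new bits seen by $d_1,\dots,d_j$. By Lemma 1, later decisions cannot influence $g'$.

Given everything known at $d_j$ and its choice, (5) shows that the $\tau$th summand has expectation

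$$
\tfrac12\Bigl(1\pm\prod_{v\in F_j}f_{\tau v}(x_v)\Bigr).
$$

The sign is positive when the guess equals the sum of the displays. These guesses are optimal, and give conditional expectation $(m+g)/2$. Access to independent coins does not increase $\mathrm{OPT}(g)$, so (4) follows. •

**Proof (Lemma 6):** By Lemma 1, $Z_j=W\setminus F_{j+1}$. Let the nodes of $Z_j$ draw independent uniform values, and give all other nodes one state. By $(*)$, each constraint lies within the family of a node of $W\cup S$.

Use the preceding construction with $m=1$ and $R_1=1$, but change the noise. A node's noise bit is now fair if a constraint in its family is violated, and zero otherwise. The sum $\xi$ of the noise bits satisfies $\mathrm E(-1)^\xi=\theta$.

The displays are again independent of the old states and the noise, so (5) gives $\mathrm{OPT}(g')=(1+\theta)/2$. For $j=0$ there are no displays and no guess, and the same identity holds. Apply Lemma 5 to $g'$. •

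## References

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. (2021a). #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, **68**, (6).

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. (2021b). When is approximate counting for conjunctive queries tractable? In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, **25**, 1305–17.

Chen, H. and Dalmau, V. (2012). Decomposing quantified conjunctive (or disjunctive) formulas. In *Proceedings of the 27th Symposium on Logic in Computer Science*.

Chen, H. and Mengel, S. (2015). A trichotomy in the complexity of counting answers to conjunctive queries. In *Proceedings of the 18th International Conference on Database Theory*.

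Fellows, M. R., Hermelin, D., Rosamond, F., and Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, **410**, 53–61.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, **54**, (1).

Grohe, M., Schwentick, T., and Segoufin, L. (2001). When is the evaluation of conjunctive queries tractable? In *Proceedings of the 33rd ACM Symposium on Theory of Computing*.

Karp, R. M., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, **10**, 429–48.

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, **49**, 193–208.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*.

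Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

Lauritzen, S. L. and Nilsson, D. (2001). Representing and solving decision problems with limited information. *Management Science*, **47**, 1235–51.

Mauá, D. D., de Campos, C. P., and Zaffalon, M. (2012). The complexity of approximately solving influence diagrams. In *Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence*. arXiv:1210.4890.

Nilsson, D. and Höhle, M. (2001). Computing bounds on expected utilities for optimal policies based on limited information. Research report, October 2001.

Nilsson, D. and Lauritzen, S. L. (2000). Evaluating influence diagrams using LIMIDs. In *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, pp. 436–45.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, **65**, 487–516.

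van Merwijk, C., Carey, R., and Everitt, T. (2022). A complete criterion for value of information in soluble influence diagrams. In *Proceedings of the 36th AAAI Conference on Artificial Intelligence*. arXiv:2202.11629.
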